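\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{A Square-Root Law for Fast--Slow Communication with Symbol-Dependent Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow that carries signaling molecules can itself depend on the message. We find the exact high-concentration capacity of the resulting action-controlled channel with memory. The model is one-dimensional drift diffusion with Poisson release of identical molecules, an absorbing receiver that records exact arrival times, and a fixed deadline followed by a reset. The drift is spatially uniform and limited only in energy. Let $m\to\infty$ be the mean number of molecules per episode, and let the pump energy $E$ lie between a positive constant and $m^{1-\eta}$ for a fixed $\eta>0$. Then capacity is asymptotic to $\sqrt{mG(E)/2\pi}$ nats per episode, where $G(E)$ is the largest product of the arrival probability and the energy left after paying for transport. Message-independent flows achieve a vanishing fraction of this rate, and a fixed constant flow achieves only $O(\log^3m)$. When also $E\to\infty$ and a Gaussian sensor of fixed gain observes the flow, the normalized fast--slow capacity region converges to $\{x,y\ge0:x+y^2\le1\}$. When a fixed budget is shared between pumping and increasingly cheap molecules, the limiting slow capacity is maximized by giving at least half to the pump, at every deadline.
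\end{abstract}

\section{Introduction}
A molecule takes a long time to cross a fluid channel, but a change of flow moves all the molecules in the channel at once. Some of them are already next to the receiver, and their arrival rate responds immediately. A slow material stream can therefore carry a fast signal. This paper asks how much information it can carry in this way.

The question comes from Varshney's model of fast--slow communication with endogenous transport \cite{varshney}, which is motivated by wound signaling in plants. There, resource spent on a fast stream sets the drift of a slow molecular stream. For distinguishable tokens, this assistance gives way to competition at most once, and its benefit vanishes at long deadlines. The drift in that analysis is an operating point that does not depend on the messages. The first extension proposed in \cite{varshney} is to let the symbols of the fast waveform act on the molecules. The waveform is then an action in the sense of Weissman \cite{weissman}, and the channel is nonlinear and has memory.

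Capacity results for molecular channels, such as those for inverse-Gaussian timing \cite{srinivas}, LTI-Poisson models \cite{aminian}, and finite lifetimes \cite{farsad}, place the message in the release and fix the transport law. With a fixed number of time slots, capacity grows logarithmically in the number of molecules \cite{eckford}. Energy-constrained electric-field waveforms have been optimized to assist on--off release \cite{chou}, but they carry no message. Closest to our setting, Farahnak-Ghazani, Mirmohseni, and Nasiri-Kenari \cite{meters} proposed encoding information in the flow velocity. They analyzed its detection and estimation from independent samples at a transparent receiver. We know of no earlier capacity theorem for a message-dependent drift waveform.

We proceed in three steps. First, we prove a square-root law for the molecular capacity, with its exact constant, in the limit where molecules are plentiful relative to pump energy. The converse covers all square-integrable waveforms and all release schedules within the budgets. Second, we show that the leading term is due entirely to the message dependence of the flow. Third, we find the limiting fast--slow capacity region at large pump energy, and we locate the limiting best division of a shared budget.

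The results are asymptotic, and the model puts no bandwidth limit on the pump or the receiver. They do not contradict \cite{varshney}, which studies a different slow channel under separated message routing.

\section{Flow-Actuated Slow Communication}

\subsection{Signaling episodes and budgets}
As in \cite{varshney}, coding is performed across independent episodes, and molecules that miss the deadline are cleared. Length is measured in units of the link distance $L$, and time in units of $L^2/D$, where $D$ is the diffusivity. The normalized deadline $\theta>0$ and the baseline P\'eclet number $p_0\ge0$ are fixed. Rates are in nats per episode, and $\|\cdot\|$ is the $L^2$ norm.

The input in one episode is $U=(v,\xi)$, where $v\in L^2[0,\theta]$ is a pump waveform and $\xi$ is a nonnegative release measure on $[0,\theta]$. Every episode obeys
\begin{equation}
 \|v\|^2\le E,\qquad \xi([0,\theta])\le m. \label{eq:budget}
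\end{equation}
The quadratic cost models viscous or ohmic dissipation. In physical units, $\|v\|^2$ is the time integral of squared velocity divided by $D$.

\subsection{The slow and fast channels}
Release times form a Poisson process with mean measure $\xi$. A molecule released at time $s$ is at distance
\begin{equation}
 X_t=1-\int_s^t\bigl(p_0+v(r)\bigr)\dd r+\sqrt2\,(W_t-W_s) \label{eq:sde}
\end{equation}
from the receiver, and it is absorbed at the first time $\tau$ at which $X_t=0$. Different molecules have independent Brownian motions $W$. The slow output $Y$ is the unlabeled set of absorption times in $[0,\theta]$. Given $U$, it is a Poisson process, whose intensity we call $\lambda(t)$. The channel is memoryless across episodes, so its capacity is
\begin{equation}
 C(E,m)=\sup I(U;Y),
\end{equation}
with the supremum over laws of $U$ satisfying \eqref{eq:budget}.

The fast output, used in Section~\ref{sec:region}, is a direct measurement of the flow:
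\begin{equation}
 \dd Y_f=\sqrt g\,v(t)\,\dd t+\dd B_t,\qquad 0\le t\le\theta_f. \label{eq:fast}
\end{equation}
Here $B$ is an independent Brownian motion, and $g>0$ and $\theta_f\in(0,\theta)$ are fixed. This infinite-bandwidth Gaussian channel has capacity $gE/2$. We use Duncan's theorem \cite{duncan}: for a signal of finite mean energy that is independent of the noise, the mutual information in \eqref{eq:fast} is $g/2$ times the integrated mean-square error of the optimal causal estimate of the signal.

Fix $E_0>0$ and $\eta\in(0,1)$. The \emph{high-concentration limit} is
\begin{equation}
 m\to\infty,\qquad E_0\le E\le m^{1-\eta}. \label{eq:limit}
\end{equation}
All $o(\cdot)$ terms in this limit are uniform in $E$ and in the input law.

\section{Capacity with Symbol-Dependent Transport}

\subsection{The square-root law}
Let $Q[v]$ be the probability that a molecule released at time $0$ arrives by $\theta$ under the waveform $v$. Thus $Q[0]>0$ is the deadline reliability $Q(\theta,p_0)$ of \cite{varshney}. Define
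\begin{equation}
 G(E)=\sup_{v\in L^2[0,\theta]}\bigl(E-\|v\|^2\bigr)\,Q[v]. \label{eq:G}
\end{equation}
From the definition, $G$ is $1$-Lipschitz and $G(E)/E$ is nondecreasing. Also
\begin{equation}
 Q[0]\le G(E)/E\le1,\qquad \lim_{E\to\infty}G(E)/E=1, \label{eq:Gprops}
\end{equation}
where the limit holds because a large constant drift makes $Q$ close to one.

\begin{theorem}[Square-root law]\label{thm:main}
In the limit \eqref{eq:limit},
\begin{equation}
 C(E,m)=(1+o(1))\sqrt{\frac{m\,G(E)}{2\pi}}. \label{eq:main}
\end{equation}
This rate is achievable with the release fixed to $\xi=m\delta_0$, a single burst at time zero.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:local}--\ref{app:ach}.
\end{IEEEproof}

An informal calculation explains the constant. Near an absorbing wall with flux $\lambda$, the concentration at distance $x$ is about $\lambda x$. A small velocity $v$ therefore acts as a uniform source $\lambda v$ in the heat equation, and the flux responds at frequency $\omega$ with gain $\lambda/\sqrt{i\omega}$. Counting noise has spectral density $\lambda$, which is $|\omega|/\lambda$ when referred to the input. Water-filling a power $P$ over this noise gives $\sqrt{\lambda P/2\pi}$ nats per unit time.

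The pump has two tasks in \eqref{eq:G}. A slowly varying component $v$ delivers $mQ[v]$ molecules. The remaining energy modulates their arrivals, with power proportional to the flux. The difficulty in the proof is that the channel is not linear over a whole episode, and an encoder may concentrate its energy on arbitrarily short intervals. We linearize only on short cells chosen from the waveform, and show that describing the cells costs little.

\subsection{Message-independent transport}
For a random waveform, write $\Var(v)=\E\|v-\E v\|^2$.

\begin{theorem}[Flow variance bound]\label{thm:var}
In the limit \eqref{eq:limit}, every input law satisfying \eqref{eq:budget} has
\begin{equation}
 I(U;Y)\le\sqrt{\frac{m\Var(v)}{2\pi}}+o\bigl(\sqrt{mE}\bigr).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

Conditioning on $v$ gives $I(U;Y\mid v)=o(C(E,m))$. So if the flow is independent of the slow message, the slow rate is a vanishing fraction of capacity. This holds for time-varying schedules, and even if the decoder knows the flow. For a constant operating point, an elementary smoothness argument shows how large the gap is.

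\begin{proposition}[Constant drift]\label{prop:const}
If the total drift is a fixed constant $p\ge0$, then $I(U;Y)=O(\log^3m)$.
\end{proposition}
\begin{IEEEproof}
The first-passage density has Fourier transform $\exp(p/2-\sqrt{p^2/4+i\omega})$, of modulus at most $\exp(p/2-\sqrt{|\omega|/2})$. Hence $|\lambda^{(k)}|=O(m2^k(2k+1)!)$, uniformly in $k$. Take $k=\lceil\log m\rceil$ and divide $[0,\theta]$ into $O(k)$ intervals of length at most $1/(100k)$. For large $m$, a Taylor polynomial of degree $k-1$ approximates $\lambda$ within $1$ on each interval. These piecewise polynomials are bounded by $O(m)$ and lie in a space of dimension $O(k^2)$. Thus $O(\log^3m)$ nats describe a function $\tilde\lambda$ with $|\lambda-\tilde\lambda|\le2$. Given $\tilde\lambda$, comparison with the Poisson law of intensity $\mu=\tilde\lambda+3\ge1$ bounds the remaining information by $\E\int(\lambda-\mu)^2/\mu\,\dd t\le25\theta$.
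\end{IEEEproof}

\subsection{Budgets pooled across episodes}
If resources may be saved for later episodes, the deadline, the distance, and the baseline drift all leave the formula.

\begin{corollary}[Average budgets]\label{cor:avg}
Fix $A>1$. Suppose \eqref{eq:budget} is required only on average, while both costs are at most $m^A$ in every episode. In the limit \eqref{eq:limit}, capacity is $(1+o(1))\sqrt{mE/2\pi}$.
\end{corollary}
\begin{IEEEproof}
For achievability, use one episode in $j$ with budgets $(jE,jm)$. Apply Theorem~\ref{thm:main}, and then let $j\to\infty$ using \eqref{eq:Gprops}.

For the converse, fix $\alpha>0$. Round the energy of an input up to a positive multiple $E'$ of $\alpha E$. Round its release up to a positive multiple of $\alpha m$, add $\alpha mE'/E$, and call the result $m'$. Describing $(E',m')$ costs $O(\log m)$ nats. We have $m'/E'\ge\alpha m^\eta$ and $\alpha m\le m'=O(m^{A+1})$, so Theorem~\ref{thm:main} applies uniformly to these pairs. By concavity, the information is at most $(1+o(1))\sqrt{\E m'\,\E E'/2\pi}+O(\log m)$. Finally, $\E E'\le(1+\alpha)E$ and $\E m'\le(1+\alpha)^2m$. Let $\alpha\downarrow0$.
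\end{IEEEproof}

In physical units, with $N$ molecules per second and root-mean-square pump velocity $v_{\rm rms}$, this leading term is
\begin{equation}
 v_{\rm rms}\sqrt{\frac{N}{2\pi D}}\quad\text{nats per second}. \label{eq:physical}
\end{equation}
Table~\ref{tab:regimes} collects the regimes.

\begin{table}[h]
\centering
\caption{Molecular information per episode at high concentration}
\label{tab:regimes}
\begin{tabular}{@{}ll@{}}
\toprule
Flow & Nats per episode\\
\midrule
Fixed constant & $O(\log^3m)$\\
Independent of the message & $o(\sqrt{mE})$\\
Symbol-dependent & $\sim\sqrt{mG(E)/2\pi}$\\
Symbol-dependent, budgets pooled as in Corollary~\ref{cor:avg} & $\sim\sqrt{mE/2\pi}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Fast--Slow Capacity Geometry}
\label{sec:region}

\subsection{The capacity region}
Let the encoder map independent messages $(M_f,M_s)$ to inputs satisfying \eqref{eq:budget}, with no restriction on routing. The fast message is decoded from the fast outputs. The slow message is decoded from the slow outputs, with or without the help of the fast outputs.

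\begin{theorem}[Parabolic capacity region]\label{thm:region}
Suppose $E\to\infty$ within \eqref{eq:limit}. In the coordinates
\[
 x=\frac{R_f}{gE/2},\qquad y=\frac{R_s}{\sqrt{mE/2\pi}},
\]
the capacity region converges in Hausdorff distance to $\{x,y\ge0:\ x+y^2\le1\}$.
\end{theorem}
\begin{IEEEproof}
Fix $x\in[0,1)$ and spend energy $xE$ on the fast message during $[0,\theta_f]$. Release the molecules at time $\theta_f$, and apply Theorem~\ref{thm:main} with deadline $\theta-\theta_f$ and energy $(1-x)E$. By \eqref{eq:Gprops}, this achieves $y\to\sqrt{1-x}$.

For the converse, extend the fast observation to $[0,\theta]$ and give it to both decoders. For a code over $j$ episodes, set
\[
 T_i=(M_f,Y_f^{i-1}),\qquad \Delta_i=\E\Var(v_i\mid M_f,Y_f^j),
\]
and let $\Delta$ be the average of the $\Delta_i$. Causal estimation of $v_i$ from $(T_i,Y_{f,i})$ has error at least $\Delta_i$. Duncan's theorem therefore gives
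\[
 I(T_i;Y_{f,i})=I(v_i;Y_{f,i})-I(v_i;Y_{f,i}\mid T_i)\le\tfrac g2(E-\Delta_i).
\]
Hence $I(M_f;Y_f^j)\le jg(E-\Delta)/2$. For the slow message, memorylessness gives
\[
 I(M_s;Y^j,Y_f^j\mid M_f)\le\frac{jgE}2+\sum_{i}I(U_i;Y_i\mid M_f,Y_f^j).
\]
Apply Theorem~\ref{thm:var} conditionally, use concavity, and note that $gE=o(\sqrt{mE})$. The right side is at most $j[\sqrt{m\Delta/2\pi}+o(\sqrt{mE})]$. Fano's inequality and elimination of $\Delta$ give $x+y^2\le1+o(1)$.
\end{IEEEproof}

Under separated routing, where $v$ depends only on $M_f$, Theorem~\ref{thm:var} collapses the limiting region to the segment $y=0$.

\subsection{Dividing a shared resource}
As in \cite{varshney}, let a fixed budget $\Gamma$ be split into $a$ for the pump and $\Gamma-a$ for molecules. Suppose a unit of resource buys one unit of pump energy or $\sigma$ molecules.

\begin{corollary}[Half-budget rule]
As $\sigma\to\infty$, uniformly in $a\in[0,\Gamma]$,
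\[
 \sigma^{-1/2}C\bigl(a,\sigma(\Gamma-a)\bigr)\to S(a)=\sqrt{(\Gamma-a)G(a)/2\pi}.
\]
For every $\theta>0$ and $p_0\ge0$, the function $S$ is strictly increasing on $[0,\Gamma/2]$, and each maximizer $a^*$ satisfies
\begin{equation}
 \frac\Gamma2\le a^*\le\frac\Gamma2\Bigl(1+\sqrt{1-Q[0]}\Bigr). \label{eq:half}
\end{equation}
In particular, $a^*\to\Gamma/2$ as $\theta\to\infty$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:main} gives the limit of $\sigma^{-1/2}C(a,\sigma b)$ for all $a,b>0$. These functions are nonnegative and monotone in both arguments, and the limit extends continuously by zero to the axes. The convergence is therefore uniform on bounded sets.

Write $2\pi S(a)^2=a(\Gamma-a)\cdot G(a)/a$. The second factor is positive and nondecreasing, which proves strict increase on $[0,\Gamma/2]$. Comparing $a^*$ with $\Gamma/2$ and using \eqref{eq:Gprops} gives $a^*(\Gamma-a^*)\ge Q[0]\Gamma^2/4$, which is the upper bound. Finally, $Q[0]\to1$ as $\theta\to\infty$.
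\end{IEEEproof}

In the token model of \cite{varshney}, the slow-rate-maximizing allocation tends to zero at long deadlines, because delivery saturates. Here the pump remains useful after delivery saturates, since it also writes the message.

\section{Biological Interpretation}
Diffusion attenuates a release signal of frequency $\omega$ exponentially in $\sqrt\omega$. It attenuates a flow signal only as $\omega^{-1/2}$, because the relevant molecules travel just the last $\sqrt{D/\omega}$ of the distance. In the model, a chemical receiver in a dense cloud is thus a flow sensor, and the molecules supply its gain. For hydromechanical signaling, this suggests that the timing of chemical detections may report the mechanical disturbance. We do not claim that plants use this mechanism. Fluid inertia and receptor kinetics limit the usable bandwidth, so \eqref{eq:physical} is a benchmark for the ideal medium.

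\section{Conclusion}
Letting the message drive the flow raises the capacity of a deadline-constrained molecular channel from polylogarithmic, at a fixed constant drift, to the square root of the number of molecules. At high concentration, the exact constant separates the energy spent on delivery from the energy spent on modulation. At large pump energy, the fast and slow rates trade along a parabola.

The error terms in our proofs decay slowly and have not been optimized. We have not treated pump energy comparable to the number of molecules, channels without a reset, or fast sensors whose rate is comparable to the molecular rate.

\begin{thebibliography}{99}
\bibitem{varshney} L. R. Varshney, ``Fast--slow communication with endogenous transport,'' arXiv:2609.14680, 2026.
\bibitem{weissman} T. Weissman, ``Capacity of channels with action-dependent states,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
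\bibitem{srinivas} K. V. Srinivas, A. W. Eckford, and R. S. Adve, ``Molecular communication in fluid media: The additive inverse Gaussian noise channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{aminian} H. Arjmandi, G. Aminian, A. Gohari, M. Nasiri-Kenari, and U. Mitra, ``Capacity of diffusion based molecular communication networks over LTI-Poisson channels,'' arXiv:1410.3988.
\bibitem{farsad} N. Farsad, Y. Murin, A. Eckford, and A. Goldsmith, ``Capacity limits of diffusion-based molecular timing channels,'' arXiv:1602.07757.
\bibitem{eckford} A. W. Eckford and C.-B. Chae, ``Scaling laws for molecular communication,'' arXiv:1404.0346.
\bibitem{chou} P.-C. Chou, Y.-C. Lee, C.-A. Yang, C.-H. Lee, and P.-C. Yeh, ``Field-assisted molecular communication: Girsanov-based channel modeling and dynamic waveform optimization,'' arXiv:2603.27523, 2026.
\bibitem{meters} M. Farahnak-Ghazani, M. Mirmohseni, and M. Nasiri-Kenari, ``On molecular flow velocity meters,'' arXiv:2007.02360.
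\bibitem{duncan} T. E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, vol. 19, 1970.
\bibitem{lb} V. Liang and K. Borovkov, ``On time-dependent boundary crossing probabilities of diffusion processes as differentiable functionals of the boundary,'' arXiv:2401.16787.
\bibitem{liang} V. Liang, ``Taylor expansions for first-passage time distributions of Brownian motion with moving boundaries,'' arXiv:2611.25833, 2026.
\bibitem{jkv} S. Jaimungal, A. Kreinin, and A. Valov, ``Integral equations and the first passage time of Brownian motions,'' arXiv:0902.2569.
\bibitem{zygmund} A. Zygmund, \emph{Trigonometric Series}, vol. II, ch. XII. Cambridge Univ. Press, 1959.
\bibitem{bremaud} P. Br\'emaud, \emph{Point Processes and Queues}, ch. VI. Springer, 1981.
\bibitem{shamai} S. Shamai and A. Lapidoth, ``Bounds on the capacity of a spectrally constrained Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
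\end{thebibliography}

\appendices
\section{Local Form of the Arrival Intensity}
\label{app:local}
Throughout the appendices, \eqref{eq:limit} holds and $m$ is large. Put
\[
 \nu=m/E,\quad \eps=\nu^{-1/3},\quad K=\lceil\nu^{1/20}\rceil,\quad d=\lceil\nu^{1/10}\rceil,\quad \delta=\nu^{-1/30}.
\]
The letter $c$ denotes constants independent of $m$, $E$, and the input. We write $A\lesssim B$ for $A\le(\log m)^cB$. Since $\nu\ge m^\eta$, such factors are smaller than any positive power of $\nu$. A quantity is \emph{negligible} if it is uniformly $O(m^{-j})$ for every $j$.

Let $w=p_0+v$ on $[0,\theta]$ and $w=0$ elsewhere, so that $\|w\|^2\le cE$. The driftless first-passage density from distance $x$ is
\[
 f(x,t)=x(4\pi t^3)^{-1/2}e^{-x^2/4t}\le c/t.
\]
Call a cell $J=[t_J,t_J+h]\subset[0,\theta]$ \emph{regular} if
\begin{equation}
 h\le\frac{\eps}{KE}\quad\text{and}\quad\int_{t_J-Kh}^{t_J+h}w^2\,\dd t\le\eps. \label{eq:regular}
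\end{equation}
Let $u$ be the mean measure of the positions of the molecules present at time $t_J-Kh$. The \emph{level} of $J$ is
\begin{equation}
 n_J=h\int f(x,Kh)\,u(\dd x)\le cm. \label{eq:level}
\end{equation}
It depends only on the input up to time $t_J-Kh$.

In \emph{cell coordinates}, we shift time by $t_J$, divide time by $h$ and distance by $\sqrt h$, and multiply $w$ by $\sqrt h$ and $\lambda$ by $h$. This maps $J$ to $[0,1]$ and preserves the diffusivity and the energy.

On $L^2[0,1]$, let $\Acal$ be the operator that annihilates constants and multiplies the $k$th Fourier coefficient by $(2\pi ik)^{-1/2}$ for $k\ne0$. This is Weyl's half-integral \cite{zygmund}. If $z^\circ$ is the periodic extension of $z-\int_0^1z$, then
\begin{equation}
 \Acal z(t)=\int_{-\infty}^t\frac{z^\circ(s)}{\sqrt{\pi(t-s)}}\,\dd s \label{eq:weyl}
\end{equation}
almost everywhere, as an improper integral. Let $\Vcal$ be spanned by the trigonometric polynomials of degree at most $d$ and by the functions that are affine on each interval of the mesh $t_i=(i/d)^2$, $0\le i\le d$. Then $\dim\Vcal\le4d+1$.

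\begin{lemma}[Local law]\label{lem:local}
Let $J$ be a regular cell of level $n$, and use cell coordinates on $[0,1]$. If $n<1$, then $\|\lambda\|\le c$. If $n\ge1$, there is a function $\zeta\ge0$ with negligible norm such that
\begin{gather}
 |\lambda-n|\le\delta n+\zeta, \label{eq:flat}\\
 \dist\bigl(\lambda/n-\Acal w,\ \Vcal\bigr)^2\lesssim\nu^{-8/15}. \label{eq:local}
\end{gather}
\end{lemma}

Derivatives of first-passage laws with respect to the boundary are studied in \cite{lb,liang}. Expanding the Girsanov density, as we do in Step 2, is also the method of \cite{liang}. The exponential martingale in Step 3 is a classical tool for moving boundaries; see \cite{jkv}.

\begin{IEEEproof}
\emph{Step 1: the driftless intensity.}
Put $\lambda_0(t)=\int f(x,t+K)\,u(\dd x)$, so that $\lambda_0(0)=n$. Since $t^{3/2}f(x,t)$ increases in $t$,
\begin{equation}
 \lambda_0(t)\le n\bigl(K/(K+t)\bigr)^{3/2},\qquad -K<t\le0. \label{eq:harnack}
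\end{equation}
For $k=1,2$, we have $|\partial_t^kf|\le ct^{-k}(1+x^2/t)^kf$. Split the integral over $x$ at $x^2=(t+K)\log^2m$, and recall that $u$ has mass at most $m$. On $[-K/2,1]$, this bounds $|\lambda_0^{(k)}|$ by $c(\log^2m/K)^k\lambda_0$ plus a negligible term. Gronwall's inequality gives $\lambda_0\le2n+1$ on $[0,1]$. Together with \eqref{eq:harnack}, for $n\ge1$ we obtain
\begin{equation}
 |\lambda_0^{(k)}|\lesssim nK^{-k}\quad\text{on }[-K/2,1],\qquad k=0,1,2. \label{eq:smooth}
\end{equation}

\emph{Step 2: change of measure.}
Set $w=0$ after time $1$, which does not affect the cell. Let $\Pi$ be the measure of driftless paths started from $u$ at time $-K$. By Girsanov's theorem, the true path measure has density
\[
 Z=e^{M-\langle M\rangle/2},\qquad M=-\frac12\int_{-K}^\tau w\,\dd X,\qquad\langle M\rangle\le\eps/2.
\]
The event $\mathcal O=\{|M|>\sqrt\eps\log m\}$ has $\Pi$-measure at most $2me^{-\log^2m}$. Off $\mathcal O$, we have $|Z-1-M|\lesssim\eps$. Define
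\[
 \lambda_1(t)=\lambda_0(t)\,\Pi[M\mid\tau=t],\qquad
 \zeta_0(t)=\lambda_0(t)\,\Pi[(1+Z+|M|)\mathbf 1_{\mathcal O}\mid\tau=t].
\]
Conditional Jensen gives $\|\zeta_0\|^2\le cm\,\Pi[(1+Z+|M|)^2;\mathcal O]$. This is negligible by Cauchy--Schwarz, because $Z$ and $M$ have bounded fourth moments from each starting point.

Consider next a molecule released after time $-K$. To arrive in $J$, it must travel distance $1$ in time at most $(K+1)h\le cm^{-\eta/3}$, in the original units. Its driftless arrival density on the cell is therefore uniformly negligible. The squared norm of its true density is at most that supremum times $\E Z^2\le2$. So all such molecules together contribute a function of negligible norm.

Consequently, on $[0,1]$,
\begin{equation}
 \lambda=\lambda_0+\lambda_1+r,\qquad|\lambda_1|\lesssim\sqrt\eps\,\lambda_0+\zeta_1,\qquad|r|\lesssim\eps\lambda_0+\zeta_1, \label{eq:expand}
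\end{equation}
with $\|\zeta_1\|$ negligible. This proves the claim for $n<1$. With \eqref{eq:smooth} it also proves \eqref{eq:flat}, since $\sqrt\eps+1/K$ is smaller than $\delta$ by a power of $\nu$. From now on, $n\ge1$.

\emph{Step 3: the linear term.}
Let $b(t)=\int_{-K}^tw$, so that $|b(t)|\le\sqrt{\eps(t+K)}$, and let $y=\lambda_0b$. For $q>0$, the process $H_s=\exp(-q(s\wedge\tau)-\sqrt q\,X_{s\wedge\tau})$ is a bounded $\Pi$-martingale with final value $e^{-q\tau}$. Its covariation with $M$ has derivative $\sqrt q\,w(s)H_s\mathbf 1_{\{s<\tau\}}$. Hence
\[
 \Pi[Me^{-q\tau}]=\sqrt q\int_{-K}^\infty w(s)\,\Pi[e^{-q\tau};\tau>s]\,\dd s=\sqrt q\,\Pi[b(\tau)e^{-q\tau}].
\]
Thus the Laplace transform of $\lambda_1$ is $\sqrt q$ times that of $y$. Inverting,
\[
 \lambda_1(t)=\frac{\dd}{\dd t}\int_{-K}^t\frac{y(s)}{\sqrt{\pi(t-s)}}\,\dd s.
\]
On $[-K/2,1]$, put $z=y'=\lambda_0w+\lambda_0'b$. By \eqref{eq:smooth}, its norm on that interval is $\lesssim n\sqrt\eps$. For almost every $t\in(0,1)$,
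\begin{equation}
 \lambda_1(t)=\int_0^t\frac{z(s)\,\dd s}{\sqrt{\pi(t-s)}}
 +\int_{-K/2}^0\frac{z(s)\,\dd s}{\sqrt{\pi(t-s)}}
 +\frac{y(-K/2)}{\sqrt{\pi(t+K/2)}}
 -\int_{-K}^{-K/2}\frac{y(s)\,\dd s}{2\sqrt\pi\,(t-s)^{3/2}}. \label{eq:four}
\end{equation}
Each of the last three terms has derivative $\lesssim n\sqrt\eps/t$ in absolute value. For the second term, this is Cauchy--Schwarz. For the third, use $|y(-K/2)|\le cn\sqrt{\eps K}$. For the fourth, it suffices that $\int_{-K}^{-K/2}|y|\lesssim n\sqrt\eps K^{3/2}$. Indeed, \eqref{eq:harnack} gives $|y(s)|\le n\sqrt\eps K^{3/2}/(s+K)$, which we use for $s+K\ge e^{-\log^2m}$. The remaining part is negligible because $\int\lambda_0\le m$.

By \eqref{eq:weyl}, the first term of \eqref{eq:four} equals
\[
 \Acal z(t)+2\sqrt{t/\pi}\int_0^1z-\int_{-\infty}^0\frac{z^\circ(s)\,\dd s}{\sqrt{\pi(t-s)}},
\]
where $z$ is now restricted to $[0,1]$. The two correction terms have derivative at most $c\|z\|/t$, by Cauchy--Schwarz on each period. We conclude that
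\begin{equation}
 \lambda_1=\Acal z+F,\qquad|F'(t)|\lesssim n\sqrt\eps/t. \label{eq:F}
\end{equation}

\emph{Step 4: approximation.}
We have $\lambda-n\Acal w=\lambda_0+F+\Acal(z-nw)+r$. We bound the squared distance of each term from $\Vcal$.
\begin{enumerate}
\item Mesh intervals have length at most $2/d$. By \eqref{eq:smooth}, affine interpolation of $\lambda_0$ has squared error $\lesssim n^2(Kd)^{-4}\le n^2\nu^{-3/5}$.
\item Approximate $F$ by $F(t_{i+1})$ on $[t_i,t_{i+1}]$. For $i\ge1$, this interval has length at most $3i/d^2$, and the error on it is $\lesssim n\sqrt\eps/i$. On $[0,t_1]$, the error is $\lesssim n\sqrt\eps\log(t_1/t)$. The total squared error is $\lesssim n^2\eps/d^2\le n^2\nu^{-8/15}$.
\item By \eqref{eq:smooth}, both $(\lambda_0-n)w$ and $\lambda_0'b-\lambda_0'(0)b(0)$ have norm $\lesssim n\sqrt\eps/K$ on $[0,1]$. Since $\Acal$ annihilates constants, the Fourier modes of $\Acal(z-nw)$ above $d$ have squared norm $\lesssim n^2\eps/(K^2d)\le n^2\nu^{-8/15}$.
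\item By \eqref{eq:expand}, $\|r\|^2\lesssim n^2\eps^2=n^2\nu^{-2/3}$.
\end{enumerate}
This proves \eqref{eq:local}.
\end{IEEEproof}

For $n\ge1$, define the truncated intensity $\lambda^\flat=\min\{\lambda,(1+\delta)n\}$. Then $0\le\lambda-\lambda^\flat\le\zeta$, so $\lambda^\flat$ also satisfies \eqref{eq:flat} and \eqref{eq:local}. The output $Y_J$ on the cell is a superposition of conditionally independent Poisson processes $Y^\flat$ and $Y^\sharp$, with intensities $\lambda^\flat$ and $\lambda-\lambda^\flat$. By \eqref{eq:flat}, the mean count in the cell is $(1+O(\delta))n$.

\section{Proof of the Converse Bounds}
\label{app:conv}

\subsection{Information in one cell}
Let $\ell(\lambda,\mu)=\lambda\log(\lambda/\mu)-\lambda+\mu$. Let $\mu_t$ be any predictable functional of the output that is bounded above and away from zero. The likelihood-ratio formula for point processes \cite{bremaud}, with reference law the point process of stochastic intensity $\mu$, gives
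\begin{equation}
 I(\lambda;Y)\le\E\int\ell(\lambda_t,\mu_t)\,\dd t. \label{eq:dual}
\end{equation}
We follow Shamai and Lapidoth \cite{shamai} in bounding Poisson information through a causal linear estimator.

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
Let $N\ge1$, $R=(1+3\delta)N$, and $R'=(1-3\delta)N$. Suppose a random intensity on $[0,1]$ always satisfies $\lambda\le R$, and satisfies $\lambda\ge R'$ outside a set of measure at most $1/N$. Then
\[
 I(\lambda;Y)\le\frac{R}{2R'}\log\det\bigl(\mathrm{Id}+\Cov(\lambda)/N\bigr)+2.
\]
\end{lemma}
\begin{IEEEproof}
Observe a Gaussian signal with the mean and covariance of $\lambda$ in white noise of level $R$. Its optimal causal estimator is affine. By Duncan's theorem, the integrated error is $R\log\det(\mathrm{Id}+\Cov(\lambda)/R)$.

Apply the same affine filter to $Y$, and call the result $\hat\lambda$. The noise $\dd Y-\lambda\,\dd t$ is uncorrelated with $\lambda$, and it is white with level $\E\lambda_t\le R$. So the error is no larger than in the Gaussian case. Let $\mu$ be $\hat\lambda$ clipped to $[R',R]$. Where $\lambda\ge R'$, we have $\ell(\lambda,\mu)\le(\lambda-\mu)^2/2R'\le(\lambda-\hat\lambda)^2/2R'$. Elsewhere, $\ell(\lambda,\mu)\le\mu\le2N$. Now use \eqref{eq:dual}.
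\end{IEEEproof}

\begin{lemma}[Cell bound]\label{lem:cell}
Suppose that, under some input law, a fixed cell $J$ is always regular and $1\le N\le n_J\le(1+\delta)N$ for a constant $N$. In cell coordinates, put $\tilde w=(n_J/N)(w-\int_0^1w)$. Then
\[
 I(U;Y_J)\le(1+o(1))\sqrt{N\Var(\tilde w)/2\pi}+(\log m)^c\bigl(d+N\nu^{-31/60}\bigr).
\]
\end{lemma}
\begin{IEEEproof}
By conditional independence, $I(U;Y_J)\le I(U;Y^\flat)+I(U;Y^\sharp)$. The last term is at most $2$, by \eqref{eq:dual} with $\mu=1$ and the inequality $\ell(\lambda,1)\le(\lambda-1)^2$. By \eqref{eq:flat} and Chebyshev's inequality, Lemma~\ref{lem:gauss} applies to $\lambda^\flat$.

By \eqref{eq:local}, we can write $\lambda^\flat=N(\Acal\tilde w+g_0+g_1)$, where $g_0\in\Vcal$, $\|g_0\|\le c$, and $\|g_1\|^2\lesssim\nu^{-8/15}$. With $\alpha=\nu^{-1/60}$,
\[
 \Cov(\lambda^\flat)/N\preceq N'\Cov(\Acal\tilde w)+\frac{4N}\alpha\bigl(\Cov(g_0)+\Cov(g_1)\bigr),\qquad N'=(1+\alpha)N.
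\]
The function $\frac12\log\det(\mathrm{Id}+\cdot)$ is monotone and subadditive on positive trace-class operators. The $g_0$ term has rank at most $4d+1$ and norm polynomial in $m$, so it contributes $\lesssim d$. The $g_1$ term contributes at most its trace, which is $\lesssim N\nu^{-31/60}$.

Let $x_k$ be the variance of the $k$th Fourier coefficient of $\tilde w$. Put $\psi(y)=(y-1-\log y)\mathbf 1_{\{y<1\}}$, a nonincreasing function with integral $1/2$. By Hadamard's inequality, for any $\gamma>0$ the main term is at most
\[
 \sum_{k\ne0}\frac12\log\Bigl(1+\frac{N'x_k}{2\pi|k|}\Bigr)
 \le\sum_{k\ne0}\Bigl[\gamma x_k+\frac12\psi\Bigl(\frac{4\pi\gamma|k|}{N'}\Bigr)\Bigr]
 \le\gamma\Var(\tilde w)+\frac{N'}{8\pi\gamma}.
\]
The first inequality follows by maximizing each summand minus $\gamma x_k$ over $x_k\ge0$. Minimizing over $\gamma$ completes the proof.
\end{IEEEproof}

\subsection{An input-dependent partition}
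Start with the coarsest dyadic partition of $[0,\theta]$ whose cells have length at most $\eps/(KE)$. Repeatedly bisect each cell that is not regular and is longer than $m^{-20}$. In each generation, the enlarged intervals in \eqref{eq:regular} overlap at most $K+2$ times, so at most $cKE/\eps$ cells are bisected. There are $O(\log m)$ generations. The number of final cells is therefore $\lesssim E\nu^{23/60}$, which is less than $m$.

Let the side information $\Xi$ specify the partition and say which cells are irregular and which regular cells have $n_J<1$. For every other cell, let it specify the largest power $N_J$ of $1+\delta$ not exceeding $n_J$. This takes $O(\log m)$ nats per cell, so
\begin{equation}
 H(\Xi)\lesssim E\nu^{23/60}. \label{eq:genie}
\end{equation}

Let $\mathcal B$ be the union of the irregular final cells. We show that it carries little information. Fix a release time $s$. Absorption within time $2m^{-2}$ of release has negligible probability, since the drift moves the molecule by $o(1)$ in that time.

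Now suppose the molecule has age at least $m^{-2}$ at the start of an irregular cell. Its position, ignoring absorption, then has density at most $m$. To be absorbed in the cell, it must start within distance $m^{-10}\|w\|$ of zero, plus an independent Brownian fluctuation of mean $O(m^{-10})$. This has probability at most $cm^{-8.5}$. Summing over cells gives $\Prob\{\tau\in\mathcal B\}\le m^{-7}$.

Let $f_s$ be the arrival density of this molecule, and let $Z$ now be its Girsanov density from the release time. Since $f(1,\cdot)$ is bounded, conditional Jensen and Cauchy--Schwarz give
\[
 \int_{\mathcal B}f_s\log^+(mf_s)\,\dd t\le\E[\log^+(cmZ);\tau\in\mathcal B]\le cm^{-7/2}(\log m+E).
\]
The expectation is under the true drift, for which $\log Z$ has $L^2$ norm at most $cE$. The intensity $\lambda$ is a mixture of the functions $mf_s$ and zero. By convexity,
\begin{equation}
 \int_{\mathcal B}\ell(\lambda,1)\,\dd t\le|\mathcal B|+\int_{\mathcal B}\lambda\log^+\lambda\,\dd t=o(1). \label{eq:bad}
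\end{equation}

\subsection{Summing over cells}
Given $\Xi$, the partition is fixed, and the cell outputs are conditionally independent given $U$. So $I(U;Y)\le H(\Xi)+\E\sum_JI(U;Y_J\mid\Xi=\cdot\,)$.

By \eqref{eq:dual} with $\mu=1$, the irregular cells together contribute $o(1)$, and each regular cell with $n_J<1$ contributes at most $c$. Apply Lemma~\ref{lem:cell} to the other cells. Their total quantized level $N_\Xi=\sum_JN_J$ satisfies
\begin{equation}
 N_\Xi\le(1+o(1))\Lambda(U),\qquad\Lambda(U)=\int_0^\theta\lambda\,\dd t\le m, \label{eq:count}
\end{equation}
for every input consistent with $\Xi$. The additive errors, including \eqref{eq:genie}, sum to
\[
 \lesssim dE\nu^{23/60}+m\nu^{-31/60}\lesssim E\nu^{29/60},
\]
which is $o(\sqrt{mE})$ because $\sqrt{mE}=E\nu^{1/2}$.

Let $\bar v$ be the cellwise average of $v$. Removing the factors $n_J/N_J$ changes $(\sum_J\Var(\tilde w_J\mid\Xi))^{1/2}$ by at most $\delta\sqrt E$. Cauchy--Schwarz over the cells now gives
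\begin{equation}
 I(U;Y)\le\E\sqrt{\frac{N_\Xi\Var(v-\bar v\mid\Xi)}{2\pi}}+o(\sqrt{mE}). \label{eq:master}
\end{equation}
Given $\Xi$, the map $v\mapsto v-\bar v$ is a fixed orthogonal projection. Hence $\E\Var(v-\bar v\mid\Xi)\le\Var(v)$. With \eqref{eq:count} and Jensen's inequality, this proves Theorem~\ref{thm:var}.

For Theorem~\ref{thm:main}, use instead $\Var(v-\bar v\mid\Xi)\le\E[E-\|\bar v\|^2\mid\Xi]$. By \eqref{eq:Gprops}, \eqref{eq:count}, and \eqref{eq:master}, it remains to show that, uniformly over inputs,
\begin{equation}
 (E-\|\bar v\|^2)\,\Lambda(U)/m\le(1+o(1))\,G(E). \label{eq:final}
\end{equation}
It suffices to consider sequences of inputs along which $E\to E_\infty\in[E_0,\infty]$. If $E_\infty=\infty$, then \eqref{eq:final} follows from \eqref{eq:Gprops}.

Otherwise, extend the waveforms $v_i$ by zero, and choose release times $s_i$ with $\Lambda(U_i)/m_i\le Q[v_i(s_i+\cdot)]+o(1)$. Pass to a subsequence with $s_i\to s$ and $v_i\to v$ weakly. The mesh of the partitions tends to zero, so also $\bar v_i\to v$ weakly. Thus $\liminf\|\bar v_i\|^2\ge\|v\|^2\ge\|v(s+\cdot)\|^2$.

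The primitives of $v_i(s_i+\cdot)$ converge uniformly to that of $v(s+\cdot)$, by equicontinuity. Reaching zero by time $\theta$ is a closed event in the uniform topology, so $\limsup Q[v_i(s_i+\cdot)]\le Q[v(s+\cdot)]$. The upper limit of the left side of \eqref{eq:final} is therefore at most $G(E_\infty)$. Continuity of $G$ completes the converse.

\section{Proof of Achievability}
\label{app:ach}

\subsection{The signaling scheme}
Again pass to a sequence with $E\to E_\infty\in[E_0,\infty]$, and fix a small $\alpha>0$. The functional $Q$ is continuous on $L^2$ by the Cameron--Martin formula. So there is a fixed dyadic step function $v_0$ such that $Q_0=Q[v_0]$ and $E_s=E-\|v_0\|^2$ satisfy
\begin{equation}
 E_sQ_0\ge(1-\alpha)G(E) \label{eq:v0}
\end{equation}
for all large $m$. In particular, $Q_0\ge(1-\alpha)Q[0]$ and $E_s\asymp E$. Constants may now depend on $\alpha$ and $v_0$. Put
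\[
 \rho=\frac{E_s}{(1+2\alpha)mQ_0}\asymp\frac1\nu.
\]

Take $\xi=m\delta_0$ and $v=v_0+v_1$. Divide $[0,\theta]$ into equal dyadic cells, of the largest length $h\le\kappa\eps/(KE)$. Then $v_0$ is constant on each cell, and $mh\asymp\nu^{37/60}$. Call a cell \emph{active} if $\alpha mh\le n_J\le Bmh$. The constants $B$ and $\kappa\in(0,1)$ are chosen below. Since $n_J$ depends only on the past, we may construct $v_1$ one cell at a time. Set $v_1=0$ on inactive cells.

Let $\mathcal P$ be the orthogonal projection onto $\Vcal^\perp$. Take a singular value decomposition $\mathcal P\Acal\psi_k=s_k\phi_k$ on the real mean-zero functions. The $j$th singular value of $\Acal$ is $(2\pi\lceil j/2\rceil)^{-1/2}$, and $\Acal-\mathcal P\Acal$ has rank at most $\dim\Vcal$. Hence
\begin{equation}
 s_k^2\ge\frac1{\pi(k+d_1)},\qquad d_1=\dim\Vcal+1=O(\nu^{6/60}). \label{eq:sv}
\end{equation}
On an active cell of level $n$, put $k_J=\lfloor n\sqrt{2\rho/\pi}\rfloor\asymp\nu^{7/60}$. For $1\le k<k_J-d_1$, define the noise levels and powers
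\[
 \vartheta_k=\frac{\pi(k+d_1)}n,\qquad P_k=\frac{\pi k_J}n-\vartheta_k\ge\frac\pi n.
\]
Then $\sum_kP_k\le\pi k_J^2/2n\le\rho n$. Draw independent $V_k\sim\mathcal N(0,P_k)$, and condition on $\sum_kV_k^2\le(1+\alpha)\sum_kP_k$. By Chebyshev's inequality, this event has probability $1-o(1)$. In cell coordinates, set $v_1=\sum_kV_k\psi_k$.

\subsection{Regularity and energy}
The signal $v_1$ has mean zero on each cell, and its energy there is at most $(1+\alpha)\rho Bmh$. For any given $B$, a small enough $\kappa$ therefore makes every cell regular. The primitive of $v_1$ is then bounded by $\beta=\sqrt{\eps h}$.

We choose $B$ so that $n_J\le Bmh$ always holds. Let $X^0$ follow \eqref{eq:sde} with waveform $v_0$ and the same Brownian motion as $X$. Then $X-X^0$ is a function of time alone, bounded by $\beta$. Survival of $X$ implies survival of $X^0+\beta$.

The killed density $\chi(t,y)$ of $X^0+\beta$ solves $\chi_t=\chi_{yy}+(p_0+v_0)\chi_y$. On $0<y<1/2$, it vanishes initially and at $y=0$. At $y=1/2$, it is bounded by the free Gaussian density, and so by a constant. For $\omega=1+\|p_0+v_0\|_\infty$, the function $1-e^{-\omega y}$ is a supersolution. The maximum principle gives $\chi(t,y)\le cy$ for $y\le1/2$.

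It follows that $u(\dd x)\le cm(x+2\beta)\,\dd x$ on $(0,1/4]$ at all times. Larger $x$ contribute negligibly to \eqref{eq:level}. Since $\int_0^\infty xf(x,t)\,\dd x=1$ and $\int_0^\infty f(x,t)\,\dd x=(\pi t)^{-1/2}$,
\[
 n_J\le cmh\bigl(1+\beta/\sqrt{Kh}\bigr)\le2cmh.
\]
This constant $c$ does not depend on $B$ or $\kappa$, so we take $B=2c$.

The minimum of $X^0$ over $[0,\theta]$ has no atom at zero, and $\beta\to0$. Hence $Q[v]=Q_0+o(1)$, uniformly over the signals. There are $o(m)$ cells, so Lemma~\ref{lem:local} gives $\sum_Jn_J=(Q_0+o(1))m$. Inactive cells account for at most $\alpha\theta m$. Thus, for every realization,
\begin{equation}
 (Q_0-\alpha\theta-o(1))\,m\le\sum_{J\ \rm active}n_J\le(Q_0+o(1))\,m. \label{eq:active}
\end{equation}
In particular, $\|v_1\|^2\le(1+\alpha)\rho(Q_0+o(1))m\le E_s$. Since $v_1$ is orthogonal to $v_0$, the constraint $\|v\|^2\le E$ holds.

\subsection{The information achieved}
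Let $V_J$ be the coefficient vector on the cell $J$. By the chain rule,
\begin{equation}
 I(U;Y)\ge\sum_JI(V_J;Y_J\mid\text{earlier coefficients}). \label{eq:chain}
\end{equation}
Fix the earlier coefficients, and suppose $J$ is active with level $n$. Form the statistics $T_k=(ns_k)^{-1}\int\phi_k\,\dd Y^\flat$. The $\phi_k$ are orthonormal and orthogonal to $\Vcal$, and $\Acal$ annihilates the constant $p_0+v_0$. By \eqref{eq:local} and \eqref{eq:sv},
\[
 \E[T_k\mid V_J]=V_k+r_k/s_k,\qquad\sum_kr_k^2\lesssim\nu^{-8/15},\qquad\Var(T_k\mid V_J)\le(1+\delta)\vartheta_k.
\]
Use the estimates $\hat V_k=P_kT_k/(P_k+\vartheta_k)$, and let $\mu_k=P_k\vartheta_k/(P_k+\vartheta_k)$.

Since $\E V_k^2\le(1+o(1))P_k$, the mean-square error without the bias term $r_k/s_k$ is at most $(1+o(1))\mu_k$. The bias terms satisfy
\[
 \sum_k\frac1{\mu_k}\Bigl(\frac{P_k}{P_k+\vartheta_k}\cdot\frac{r_k}{s_k}\Bigr)^2\le\sum_k\frac{r_k^2}{s_k^2\vartheta_k}\le n\sum_kr_k^2\lesssim\nu^{5/60},
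\]
which is $o(k_J)$. Minkowski's inequality gives
\begin{equation}
 \sum_k\E(V_k-\hat V_k)^2/\mu_k\le(1+o(1))k_J. \label{eq:mse}
\end{equation}
Clipping $\hat V_k$ to $[-1,1]$ can only help, since $|V_k|\le\sqrt\eps$. We may then compute the estimates from $Y_J$ in place of $Y^\flat$. The two processes differ with negligible probability, and $\sum_k1/\mu_k$ is polynomial in $m$, so \eqref{eq:mse} remains true.

Write $\mathsf h$ for differential entropy. There are $(1-o(1))k_J$ coordinates. The Gaussian maximum-entropy bound, the inequality $\log x\le x-1$, and \eqref{eq:mse} give
\[
 \mathsf h(V_J\mid Y_J)\le\sum_k\tfrac12\log(2\pi e\mu_k)+o(k_J).
\]
Before conditioning, $\sum_kV_k^2/P_k$ has variance at most $2k_J$. Conditioning on an event of probability $1-o(1)$ changes its mean by $O(\sqrt{k_J})$. Hence $\mathsf h(V_J)\ge\sum_k\frac12\log(2\pi eP_k)-o(k_J)$. Subtracting, and using Stirling's formula with $d_1\log k_J=o(k_J)$, we obtain
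\[
 I(V_J;Y_J)\ge\sum_k\frac12\log\frac{k_J}{k+d_1}-o(k_J)=(1-o(1))\frac{k_J}2=(1-o(1))\,n\sqrt{\frac\rho{2\pi}}.
\]
This bound is uniform in the earlier coefficients. By \eqref{eq:v0}, \eqref{eq:active}, and \eqref{eq:chain},
\[
 I(U;Y)\ge\Bigl(1-\frac{\alpha\theta}{Q_0}-o(1)\Bigr)\sqrt{\frac{1-\alpha}{1+2\alpha}}\,\sqrt{\frac{mG(E)}{2\pi}}.
\]
Since $Q_0\ge(1-\alpha)Q[0]$, letting $\alpha\downarrow0$ completes the proof of Theorem~\ref{thm:main}.
\end{document}
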